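# A coupling proof for the Bayesian bootstrap approximation of Geo/G/1 waiting times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conti (2004) stated that the proper Bayesian bootstrap approximates the posterior law of the waiting time generating function of a Geo/G/1 queue, in the sense of weak convergence in $C[0,r]$. A short, self-contained proof is given here. It rests on a coupling by gamma processes and on a single Laplace transform, and it needs no tightness argument. The priors are the original ones: a Dirichlet process with full support and finite mean for service times, and an independent Beta law for the arrival rate. For $r=1$ the result holds as stated. For $r>1$ the statement must be corrected, because the limit has a pole in $[0,r]$ with positive probability. We prove sup-norm convergence on the event that there is no pole, and unconditional convergence in the uniform chordal metric. Both hold for every finite $r\ge1$, without the exponential moment condition imposed originally. The approximation of the overflow rate follows as a by-product.

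*MSC:* 62F15; 62G09; 60K25

*Keywords:* Bayesian bootstrap; Coupling; Dirichlet process; Gamma process; Geo/G/1 models; Overflow rate

## 1. Introduction and preliminaries

The performance of a queue depends on arrival and service laws that have to be learned from data. Bayesian treatments of this problem began with parametric Markovian models; see, for instance, Armero and Bayarri (1994). A nonparametric analysis in discrete time, aimed at broadband traffic, was developed by Conti (1999, 2004), whose model we adopt.

Let $T_i$ be the inter-arrival times and $S_i$ the service times. Given the parameters $\lambda$ and $b=(b(k);\ k\ge1)$, suppose that

(i) $P(T_i=k)=\lambda(1-\lambda)^{k-1}$ for $k\ge1$, where $0<\lambda<1$;

(ii) $P(S_i=k)=b(k)$ for $k\ge 1$, with $\mu=\sum_k kb(k)<\infty$;

(iii) all these variables are independent.

Write $\rho=\lambda\mu$ and $B(z)=\sum_k b(k)z^k$. The object of interest is the probability generating function (p.g.f.) of the equilibrium waiting time,

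$$
W(z)=\frac{(1-\rho)(1-z)}{1-\lambda-z+\lambda B(z)}\quad\text{if }\rho<1,\qquad W\equiv0\quad\text{if }\rho\ge1. \tag{1}
$$

Under a Dirichlet prior for $b$, the posterior law of $W$ has no closed form. Conti (2004) approximates it by the law of a random function $W_m^*$, obtained from the proper Bayesian bootstrap of Muliere and Secchi (1996) with resample size $m$. His main result (Proposition 1 there) asserts that $W_m^*$ converges weakly to $W$ in $C[0,r]$, for $1\le r<\bar\zeta$. Here $\bar\zeta$ is the radius of convergence of the prior mean of $B$. His proof first obtains the finite-dimensional limits of the bootstrap version of $B$, by truncation from above and below. It then checks a tightness criterion of Billingsley (1968), and finally appeals to the continuous mapping theorem.

The aim of this paper is to replace the first two steps by one computation. We read the posterior weights and the bootstrap weights off the same gamma processes. Before normalization, their absolute differences are then conditionally independent gamma variables. Hence the weighted distance between the two sequences has an explicit Laplace transform, which tends to one.

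The last step needs a correction. For every $r>1$, the function $W$ has a pole in $(1,r)$ with positive posterior probability, so it is not a random element of $C[0,r]$. Under the original priors, our Proposition 1 gives the asserted convergence on the whole event where $W$ belongs to $C[0,r]$. It also gives an unconditional version that allows for the pole. The restriction $r<\bar\zeta$ turns out to be unnecessary.

Several ingredients have earlier sources. The gamma representation of the Dirichlet process is in Ferguson (1973). Weak convergence of the bootstrap random measure, or of its integrals, was studied by Ishwaran and Zarepour (2002) and Muliere and Secchi (2003). The closest computation to ours is that of Hjort and Ongaro (2005), reviewed in Hjort (2003, Section 3.1). They use conditional Laplace transforms of gamma sums to identify the limit law of finitely many random means. We apply the same transform to the *distance* between two coupled sequences, which gives uniform convergence directly. Other couplings of Dirichlet processes appear in Nguyen (2016) and Catalano and Lavenant (2024). The finiteness of $B$ in Lemma 1 is also a case of the logarithmic moment criterion of Feigin and Tweedie (1989). Apart from the gamma representation, none of these results is used below.

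Section 2 states the main result, Section 3 applies it to the overflow rate, and Section 4 comments on the method and the assumptions. All proofs are collected in Appendix A.

## 2. Priors and the bootstrap approximation of $W(\cdot)$

We keep the prior assumptions of Conti (2004).

(P1) $b$ is a Dirichlet process with parameter $(\beta(k);\ k\ge1)$, where every $\beta(k)$ is positive and $\sum_k k\beta(k)<\infty$.

(P2) $\lambda$ has a Beta distribution.

(P3) $b$ and $\lambda$ are independent.

The data $(T_i,S_i)$, $i\le n$, are fixed throughout, and all probabilities are conditional on them. Put

$$
c=n+\sum_k\beta(k),\qquad \pi(k)=\frac{\beta(k)+\#\{i\le n:S_i=k\}}{c}.
$$

By conjugacy, $b$ is a Dirichlet process with parameter $c\pi$, and $\lambda$ is an independent Beta variable. Note that $\sum_k k\pi(k)<\infty$.

For the bootstrap, let $S_1^*,S_2^*,\dots$ be i.i.d. with law $\pi$, and let $\pi_m$ be the empirical law of the first $m$ of them. Given these variables, $b_m^*$ is a Dirichlet process with parameter $c\pi_m$. The whole construction is independent of $\lambda$. Replacing $b$ by $b_m^*$ in the definitions gives $B_m^*$, $\rho_m^*$, $W_m^*$, and so on.

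**Lemma 1.** *Under* (P1), *$b$ and all the $b_m^*$ can be constructed on one probability space so that, for every finite $R\ge1$, $B(R)<\infty$ a.s. and*

$$
D_m(R):=\sum_{k\ge1}R^k\,|b_m^*(k)-b(k)|\longrightarrow0\quad\text{in probability}.
$$

From now on we work on this space, enlarged by an independent $\lambda$ with the posterior law. The same $\lambda$ is used in $W$ and in every $W_m^*$.

It is convenient to put (1) in Pollaczek–Khinchine form. Let

$$
A(z)=\sum_{k\ge1}b(k)(1+z+\dots+z^{k-1}).
$$

Then $A(1)=\mu$ and $(1-z)A(z)=1-B(z)$, so that

$$
1-\lambda-z+\lambda B(z)=(1-z)\{1-\lambda A(z)\}. \tag{2}
$$

After the removable singularity at $z=1$ is filled in, (1) becomes

$$
W(z)=\frac{1-\rho}{1-\lambda A(z)}\quad\text{if }\rho<1. \tag{3}
$$

We set $W(z)=\infty$ where the denominator of (3) vanishes.

Fix a finite $r\ge1$, and let $\|\cdot\|_r$ be the sup-norm on $[0,r]$. On this interval $z^k$, $kz^{k-1}$ and $1+\dots+z^{k-1}$ are all at most $(1+r)^k$, by the binomial theorem. Thus $B$, $B'$ and $A$ are a.s. continuous on $[0,r]$, and

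$$
\max\{\|B_m^*-B\|_r,\ \|B_m^{*\prime}-B'\|_r,\ \|A_m^*-A\|_r\}\le D_m(1+r)\longrightarrow0 \tag{4}
$$

in probability. In particular $B_m^*$ converges weakly to $B$ in $C[0,r]$. This is Lemma 1 of Conti (2004), now for every finite $r$.

To state the main result, introduce the events

$$
F=\{W\in C[0,r]\},\qquad F_m=\{W_m^*\in C[0,r]\}.
$$

Let $\chi$ be the chordal metric on $\mathbb R\cup\{\infty\}$:

$$
\chi(x,y)=\frac{|x-y|}{\sqrt{(1+x^2)(1+y^2)}},\qquad \chi(x,\infty)=\frac1{\sqrt{1+x^2}}.
$$

**Proposition 1.** *Assume* (P1)–(P3), *and let $1\le r<\infty$.*

(i) *$P(F_m\triangle F)\to0$, and $P(F\cap\{\|W_m^*-W\|_r>\varepsilon\})\to0$ for every $\varepsilon>0$. The law of $W_m^*$ given $F_m$ converges weakly in $C[0,r]$ to the law of $W$ given $F$.*

(ii) *$\sup_{0\le z\le r}\chi(W_m^*(z),W(z))\to0$ in probability. Hence, without conditioning, $W_m^*$ converges weakly to $W$ in the space of continuous maps from $[0,r]$ to $\mathbb R\cup\{\infty\}$, with the uniform chordal metric.*

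(iii) *If $r=1$, then $P(F_m)=P(F)=1$, so that $W_m^*$ converges weakly to $W$ in $C[0,1]$. If $r>1$, then $0<P(F)<1$.*

Part (iii) shows that for $r>1$ the event $F$ cannot be omitted from a statement about $C[0,r]$.

## 3. Application to the overflow rate

For a buffer of size $M\ge0$, Conti (2004) measures the overflow rate by

$$
\theta=\frac{1-\rho}{\lambda B'(\bar z)-1}\,\bar z^{-(M+1)}\quad\text{if }\rho<1,\qquad\theta=1\quad\text{if }\rho\ge1,
$$

where $\bar z>1$ is a root of (2), that is, $\lambda A(\bar z)=1$. By Lemma 1, $A$ is a.s. finite on $[0,\infty)$. Since $b(2)>0$ a.s., it is also strictly increasing and unbounded. So $\bar z$ exists and is unique when $\rho<1$.

Define $\theta_m^*$ in the same way from $b_m^*$. If $b_m^*(1)=1$ there is no waiting and no such root, and we put $\theta_m^*=0$. Let $H$ and $H_m^*$ be the distribution functions of $\theta$ and $\theta_m^*$. Let $\hat H_m^*$ be the empirical distribution function of $N_m$ independent draws from $H_m^*$. Denote the $q$th quantile of $H$ by $u(q)=\inf\{x:H(x)\ge q\}$, and that of $\hat H_m^*$ by $\hat u_m^*(q)$.

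**Proposition 2.** *Assume* (P1)–(P3).

(i) *$\theta_m^*\to\theta$ in probability. Hence $H_m^*\to H$ at the continuity points of $H$.*

(ii) *$H(0)=0$, $H(1)=1$, and $H$ is strictly increasing on $[0,1]$.*

(iii) *If $N_m/\log m\to\infty$, then a.s. $\hat H_m^*\to H$ at the continuity points of $H$, and $\hat u_m^*(q)\to u(q)$ for all $0<q<1$. If only $N_m\to\infty$, these limits hold in probability.*

This corresponds to Propositions 2 and 3 and Lemma 2 of Conti (2004). The almost sure limits are stated there for any $N_m\to\infty$, but the proof given there uses $N_m\ge m$. Part (iii) covers that case.

## 4. Discussion and remarks on the assumptions

The gain from the coupling is that the sup-norm is controlled from the start. An argument through the limit laws of finitely many random means gives finite-dimensional convergence, and it leaves uniformity in $z$ to a separate step. A bound on the *expected* distance between $B_m^*(r)$ and $B(r)$, as a Wasserstein coupling would supply, requires $\sum_k r^k\pi(k)<\infty$. The Laplace transform replaces the weight $r^k$ by $\log(1+r^k)$, which grows only linearly in $k$. This is why a finite prior mean is enough for every $r$.

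That moment cannot be dropped when $r>1$. If $\sum_k k\pi(k)=\infty$, the variables $Y(k)$ of Appendix A satisfy

$$
E\exp\Big\{-\sum_k r^kY(k)\Big\}=\prod_k(1+r^k)^{-c\pi(k)}=0,
$$

so that $B(r)=\infty$ a.s.

The resampling scheme enters Lemma 1 only through two facts: $\pi_m$ has finite support, and $\sum_k k|\pi_m(k)-\pi(k)|\to0$ in probability. Both also hold if $\pi_m$ is obtained from $\pi$ by moving the mass beyond $q_m$ to $q_m$, with $q_m\to\infty$. Our results therefore apply to this truncation scheme as well, which is discussed in Conti (2004, Section 4).

Finally, parts (i) and (ii) of Proposition 1 hold for any prior for $\lambda$ on $(0,1)$ that satisfies (P3). Their proof uses (P2) only to obtain $P(\lambda A(z)=1)=0$ for $z=1,r$, and $P(\lambda A(r)<1)>0$. Now fix $z\ge1$ and condition on $\lambda$ and $(Y(k);\ k\ge2)$. Then $A(z)$ is a strictly decreasing function of the gamma variable $Y(1)$, with limit $1$ at infinity. Both facts follow.

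## Appendix A

We write $\mathrm{Ga}(a)$ for the gamma law with shape $a\ge0$ and unit scale, with $\mathrm{Ga}(0)$ the point mass at zero. Its Laplace transform is $s\mapsto(1+s)^{-a}$. A gamma process $\gamma$ starts at zero and has independent increments $\gamma(t)-\gamma(s)\sim\mathrm{Ga}(t-s)$, $s\le t$. If $\sum_k a_k\in(0,\infty)$, then independent $\mathrm{Ga}(a_k)$ variables, divided by their sum, form a Dirichlet process with parameter $(a_k)$.

**Proof of Lemma 1.** Take independent gamma processes $\gamma_1,\gamma_2,\dots$, independent of $\mathbf S^*=(S_i^*;\ i\ge1)$, and set

$$
Y(k)=\gamma_k(c\pi(k)),\qquad Y_m(k)=\gamma_k(c\pi_m(k)).
$$

The sums $V=\sum_kY(k)$ and $V_m=\sum_kY_m(k)$ have law $\mathrm{Ga}(c)$. The sequences $b=Y/V$ and $b_m^*=Y_m/V_m$ have the required laws.

Given $\mathbf S^*$, the variable $|Y_m(k)-Y(k)|$ is an increment of $\gamma_k$ over an interval of length $c|\pi_m(k)-\pi(k)|$. These increments are conditionally independent. Therefore $\Delta_m=\sum_kR^k|Y_m(k)-Y(k)|$ satisfies

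$$
E[e^{-\Delta_m}\mid\mathbf S^*]=\prod_k(1+R^k)^{-c|\pi_m(k)-\pi(k)|}\ \ge\ (1+R)^{-c\,d_m}, \tag{5}
$$

where $d_m=\sum_kk|\pi_m(k)-\pi(k)|$. Since $\pi_m(k)$ is nonnegative, with mean $\pi(k)$ and variance at most $1/m$,

$$
Ed_m\le\sum_kk\min\{2\pi(k),m^{-1/2}\}\longrightarrow0
$$

by dominated convergence. Hence (5) gives $Ee^{-\Delta_m}\to1$, that is, $\Delta_m\to0$ in probability.

As $Y_m$ has finite support, $\Delta_m$ is finite exactly when $B(R)$ is. Thus $P(B(R)<\infty)\ge Ee^{-\Delta_m}\to1$. Finally, $|V_m-V|\le\Delta_m$, and

$$
b_m^*(k)-b(k)=\frac{Y_m(k)-Y(k)+b(k)(V-V_m)}{V_m}.
$$

So $D_m(R)\le\Delta_m\{1+B(R)\}/V_m$, which tends to zero in probability because $V_m\to V>0$. □

**Proof of Proposition 1.** Since $\lambda$ has a density and is independent of $b$, a.s. $\rho=\lambda A(1)\ne1$ and $\lambda A(r)\neq1$. To prove the limits, it is enough to show that every subsequence has a further subsequence along which they hold. By (4) we may therefore assume that $\|A_m^*-A\|_r\to0$ a.s. Fix an outcome with these properties, and note that $\rho_m^*=\lambda A_m^*(1)\to\rho$.

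If $\rho>1$, then $W_m^*=W=0$ for all large $m$.

If $\rho<1$, then $\rho_m^*<1$ for all large $m$, and by (3)

$$
\frac1{W_m^*}=\frac{1-\lambda A_m^*}{1-\rho_m^*}\longrightarrow\frac{1-\lambda A}{1-\rho}=\frac1W\quad\text{uniformly on }[0,r]. \tag{6}
$$

Since $\chi(x,y)=\chi(1/x,1/y)\le|1/x-1/y|$, this proves (ii).

The functions in (6) are continuous, nonincreasing, and equal to $1$ at $z=1$. So, still for $\rho<1$, the event $F$ occurs exactly when $1/W(r)>0$, and likewise for $F_m$. Because $1/W(r)\ne0$, the indicators $I_{F_m}$ and $I_F$ agree for large $m$. On $F$ we have $1/W\ge1/W(r)>0$ throughout $[0,r]$, so (6) gives $\|W_m^*-W\|_r\to0$. This proves the first sentence of (i).

By bounded convergence, $E[f(W_m^*);F_m]\to E[f(W);F]$ for every bounded continuous $f$ on $C[0,r]$. Also $P(F_m)\to P(F)\ge P(\lambda A(r)<1)>0$. Dividing completes the proof of (i).

For $r=1$, the condition $1/W(r)>0$ holds whenever $\rho<1$, and likewise for $W_m^*$. So $P(F)=P(F_m)=1$. For $r>1$, we have $1<A(1)<A(r)<\infty$ a.s., because $b(2)>0$. The density of $\lambda$ is positive on $(0,1)$, so $1/A(r)<\lambda<1/A(1)$ with positive probability. On that event $W$ has a pole in $(1,r)$, which proves (iii). □

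**Proof of Proposition 2.** (i) By a diagonal choice of subsequences, we may assume that a.s. $D_m(R)\to0$ for every integer $R\ge1$. Then $A_m^*\to A$ and $B_m^{*\prime}\to B'$ locally uniformly on $[0,\infty)$, by (4).

If $\rho>1$, then $\theta_m^*=\theta=1$ for large $m$. If $\rho<1$, then $\lambda A(\bar z-\varepsilon)<1<\lambda A(\bar z+\varepsilon)$ for small $\varepsilon>0$. The same inequalities hold for $A_m^*$ when $m$ is large, so $\bar z_m^*\to\bar z$. Differentiating (2) at $\bar z$ gives

$$
\lambda B'(\bar z)-1=\lambda(\bar z-1)A'(\bar z)>0. \tag{7}
$$

Thus every factor in $\theta_m^*$ converges, and the limit of the denominator is positive.

(ii) Fix $b$. As $\lambda$ runs over $(0,1/\mu)$, the root $\bar z=A^{-1}(1/\lambda)$ runs continuously over $(1,\infty)$. By (7),

$$
\theta=\frac{A(\bar z)-A(1)}{(\bar z-1)A'(\bar z)}\;\bar z^{-(M+1)}.
$$

The fraction lies in $(0,1]$ by convexity of $A$, and it tends to $1$ as $\bar z\downarrow1$. So $\theta$ is a continuous function of $\lambda\in(0,1/\mu)$ with range $(0,1)$. Since $\lambda$ has a positive density, every open subinterval of $(0,1)$ has positive probability. As $\theta=1$ for the remaining values of $\lambda$, (ii) follows.

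(iii) The inequality of Dvoretzky et al. (1956) gives an absolute constant $C$ such that

$$
P\Big(\sup_x|\hat H_m^*(x)-H_m^*(x)|>\varepsilon\Big)\le Ce^{-2N_m\varepsilon^2}.
$$

The bound tends to zero if $N_m\to\infty$, and it is summable if $N_m/\log m\to\infty$. Together with (i) and the Borel–Cantelli lemma, this proves the claims about $\hat H_m^*$.

For the quantiles, take continuity points $x<u(q)<y$ of $H$. By (ii), $H(x)<q<H(y)$. Whenever $\hat H_m^*(x)<q<\hat H_m^*(y)$, we have $x\le\hat u_m^*(q)\le y$. Since $x$ and $y$ can be chosen arbitrarily close to $u(q)$, the quantiles converge in the same mode as $\hat H_m^*$. □
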